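# On the Ergodicity Threshold for History-Dependent Eligibility Traces and Generalized Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy temporal-difference (TD) learning in which the parameter $\lambda$ depends on a memory state $y$ and on the eligibility trace $e$. Yu, Mahmood and Sutton proved that the state-trace process is ergodic when the spaces are finite and the map $e\mapsto\lambda(y,e)e$ is nonexpansive. We determine how expansive this map may be. For a constant discount factor $\gamma$, the threshold for its Lipschitz modulus is $\exp(\mathcal D)/\gamma$, where $\mathcal D$ is the Kullback–Leibler divergence rate of the behavior chain from the target chain. The threshold is sharp for every model, and it holds on general state and memory spaces with unbounded traces. For finite spaces we obtain a necessary and sufficient condition, including the boundary case, together with rates of convergence. We then remove all regularity and Markov assumptions on $\lambda$. For finite state spaces and any nonanticipating choice of $\lambda$, the least-squares TD equation tracks a projected generalized Bellman equation whose operator ranges over an explicit polytope. With bounded traces, the tracking error is of order $t^{-1/2}$, with no dependence on mixing times.

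## 1 Introduction

Off-policy TD learning estimates the value function of a target policy from data generated by another policy. Its eligibility traces contain products of importance sampling ratios and can be very large. Yu, Mahmood and Sutton (2018) proposed to control them by choosing $\lambda$ as a function of the previous trace and a memory state. Their main theorem states that the joint state-trace process then has a unique invariant probability measure, to which its occupation measures converge. From it they deduced that the least-squares algorithm LSTD solves, in the limit, a projected generalized Bellman equation.

Their theorem assumes finite state and memory spaces, and it requires $e\mapsto\lambda(y,e)e$ to have Lipschitz modulus 1. The proof rests on the almost sure merging of traces with different initial values. Their Remark 2.2 raises two questions: what can be said for larger moduli, and how the sample paths can be described when the traces do not merge. The purpose of this paper is to answer both. (Result numbers for that paper refer to its arXiv version.)

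For the first question, we show that ergodicity is governed by one exponent $\chi$, the stationary mean of the logarithm of the product of discount factor, importance sampling ratio and modulus (Theorem 2.1). All rules with the given modulus are ergodic if $\chi<0$, and also if $\chi=0$ outside a degenerate case. If $\chi>0$, then in every model some such rule is not ergodic. For finite spaces ergodicity also fails in the degenerate case, so the classification is complete. In that setting the initial trace is forgotten geometrically fast when $\chi<0$. At the threshold, the worst-case rate for bounded traces is exactly $t^{-1/2}$, and ergodicity holds even though almost sure merging can fail (Theorem 2.2).

For the second question, we allow $\lambda_t$ to be any function of the information available at time $t$. This includes discontinuous and randomized rules, and rules that depend on learned quantities, as in White and White (2016). The LSTD equations need not converge in this generality. We prove that they nevertheless approach the set of projected generalized Bellman equations, and we give a finite-sample bound (Theorem 3.1).

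Section 2 contains the ergodicity results, and Section 3 treats generalized Bellman equations. Section 4 gives worked examples. One of them shows that the scaling rule of Yu et al. can lose ergodicity if the Euclidean norm is replaced by the maximum norm. Appendix A proves an estimate for Markov random walks.

## 2 Off-Policy TD Learning with Lipschitz Trace Rules

### 2.1 Preliminaries

The state space $\mathcal S$ is a Polish space, and all functions are Borel measurable. The target policy $\pi$ has transition kernel $P$, and the observed chain $\{S_t\}$ has kernel $P^o$. We are given discount factors $\gamma:\mathcal S\to[0,1]$, a bounded reward function $r(s,s')$, and bounded features $\phi:\mathcal S\to\mathbb R^n$. Write $\gamma_t=\gamma(S_t)$. For a scalar sequence $\{c_t\}$, write $c_k^m=\prod_{i=k}^m c_i$, with $c_k^m=1$ if $k>m$.

**Condition 2.1 (Target and behavior policies).**

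(i) $H:=\sup_s\mathbb E_s^\pi\big[\sum_{t\ge0}\gamma_1^t\big]<\infty$.

(ii) $P(s,ds')=\rho(s,s')P^o(s,ds')$ for some $\rho:\mathcal S^2\to[0,\infty)$.

Put $(P\Gamma v)(s)=\int\gamma(s')v(s')P(s,ds')$ and $r_\pi(s)=\int r(s,s')P(s,ds')$. For finite $\mathcal S$, part (i) says that $I-P\Gamma$ is invertible. The value function is $v_\pi=\sum_{j\ge0}(P\Gamma)^jr_\pi$. The Bellman residual of a bounded function $v$ is
$$d_v=r_\pi+P\Gamma v-v .$$

Let $\rho_t=\rho(S_t,S_{t+1})$ and $a_t=\gamma_t\rho_{t-1}$. Given $e_0$ and parameters $\lambda_t\in[0,1]$, the traces and temporal differences are
$$e_t=\lambda_ta_te_{t-1}+\phi(S_t),\qquad \delta_t(v)=\rho_t\big(r(S_t,S_{t+1})+\gamma_{t+1}v(S_{t+1})-v(S_t)\big).\tag{2.1}$$
Let $\mathcal L_\phi$ be the span of the components of $\phi$. LSTD solves $\frac1t\sum_{k<t}e_k\delta_k(v)=0$ for $v\in\mathcal L_\phi$.

If $\mathcal F_k$ denotes the history up to time $k$, a change of measure gives
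$$\mathbb E\big[a_{k+1}^{k+j}\,v(S_{k+j})\mid\mathcal F_k\big]=\big((P\Gamma)^jv\big)(S_k),\qquad \mathbb E[\delta_k(v)\mid\mathcal F_k]=d_v(S_k).\tag{2.2}$$
Given a norm on $\mathbb R^n$, let $b>0$ be a bound on $\|\phi\|$. For any choice of the $\lambda_t$,
$$\|e_t\|\le a_1^t\|e_0\|+b\sum_{k=1}^ta_{k+1}^t.\tag{2.3}$$

### 2.2 History-Dependent $\lambda$ with a General Modulus

#### 2.2.1 Formulation and Examples

Following Yu et al. (2018), let
$$y_t=g(y_{t-1},S_t),\qquad \lambda_t=\lambda(y_t,e_{t-1}).\tag{2.4}$$
The memory states $y_t$ lie in a Polish space $\mathcal Y$. We call $\lambda:\mathcal Y\times\mathbb R^n\to[0,1]$ a *rule*. Write $\xi_t=(S_t,y_t)$ and $X_t=(\xi_t,e_t)$.

**Condition 2.2 (States and memory states).** The chain $\{\xi_t\}$ is positive Harris recurrent. That is, it has an invariant probability measure $\nu$, and from every initial point it almost surely reaches each set of positive $\nu$-measure.

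Under this condition $\nu$ is unique, and the stationary chain is ergodic (Meyn and Tweedie, 2009). For finite spaces the condition says that there is a single recurrent class, as assumed by Yu et al.

Let $L:\mathcal Y\to[0,\infty)$ satisfy $\mathbb E_\nu[\log^+L(y_0)]<\infty$. A rule *has modulus* $L$ if, for some norm on $\mathbb R^n$,
$$\|\lambda(y,e)e-\lambda(y,e')e'\|\le L(y)\|e-e'\|\qquad\text{for all }y,e,e'.$$
Define
$$\ell_t=a_tL(y_t),\qquad \chi=\mathbb E_\nu[\log\ell_1]\in[-\infty,\infty).$$
The variable $\log^+\ell_1$ is integrable because $\mathbb E_\nu[a_1]\le1$. We call $L$

- *subcritical* if $\chi<0$;
- *supercritical* if $\chi>0$;
- *degenerate* if $\chi=0$ and $\log\ell_1=u(\xi_1)-u(\xi_0)$, $\mathbf P_\nu$-a.s., for some real function $u$;
- *critical* if $\chi=0$ and no such $u$ exists.

For finite spaces, degeneracy means that the product of the $\ell_t$ around every cycle in the recurrent class equals 1.

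**Example 2.1 (Constant modulus).** A constant $L$ is subcritical if $L<L^*$ and supercritical if $L>L^*$, where
$$L^*=\exp\big(-\mathbb E_\nu[\log a_1]\big).$$
Jensen's inequality and (2.2) give $t\,\mathbb E_\nu[\log a_1]\le\log\mathbb E_\nu[a_1^t]\to-\infty$. Hence $L^*>1$, and the modulus 1 is always subcritical. For constant $\gamma>0$,
$$L^*=\frac{\exp(\mathcal D)}{\gamma},\qquad \mathcal D=\mathbb E_\nu\Big[\mathrm{KL}\big(P^o(S_0,\cdot)\,\|\,P(S_0,\cdot)\big)\Big].$$
Thus a larger divergence between the policies permits a larger modulus. If $a_1=0$ with positive stationary probability, then $L^*=\infty$. ∎

**Example 2.2 (Scaling in an arbitrary norm).** Let $\lambda(y,e)=1/N(e)$, where $N(e)=\max\{1,\|e\|/C_y\}$ and $C_y>0$. The identity
$$\frac e{N(e)}-\frac{e'}{N(e')}=\frac{e-e'}{N(e)}+\frac{e'}{N(e')}\cdot\frac{N(e')-N(e)}{N(e)}$$
shows that this rule has modulus 2. For the Euclidean norm it has modulus 1, which is the case used by Yu et al. ∎

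**Example 2.3 (An extremal rule).** Let $n=1$ and $\phi\equiv1$, and set
$$\lambda(y,e)=\frac{\min\{L(y)(e-1),\,1\}}{e}\quad\text{for }e>1,\qquad \lambda(y,e)=0\quad\text{for }e\le1.\tag{2.5}$$
Then $\lambda(y,e)e=\min\{L(y)(e-1)^+,1\}$, so the rule has modulus $L$. Its traces are bounded whenever $\rho$ is bounded. If $e_0\ge1$, then $z_t=e_t-1$ satisfies
$$z_t=\min\{\ell_tz_{t-1},\,a_t\}.\tag{2.6}$$
This rule will supply our lower bounds. ∎

#### 2.2.2 Comparison with Previous Work

Yu (2012) proved ergodicity for constant and state-dependent $\lambda$, with an extension to compact spaces. For trace-dependent $\lambda$, the most general result we know is Theorem 2.1 of Yu et al. (2018), which covers finite spaces and $L\equiv1$. Those authors also noted that it does not need bounded traces. Yu (2017) analyzed gradient-based algorithms under the same hypotheses and named more flexible choices of $\lambda$ as future work. The stochastic approximation theorems of Liu, Chen and Zhang (2025) and Mahadevan et al. (2026) take unique ergodicity of the driving process as an assumption.

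Our proof uses backward iteration of random maps (Letac, 1986; Diaconis and Freedman, 1999). For $\chi<0$, existence and uniqueness of a stationary trace also follow from the theorem of Elton (1990). That theorem does not apply at $\chi=0$, where general Lipschitz iterations need not have an invariant probability measure (see Peigné and Woess, 2011). We handle this case by combining the Lipschitz bound with the constraint $\lambda\le1$. Our degeneracy condition is known as null-homology in the theory of Markov random walks (see Alsmeyer and Buckmann, 2017). On a logarithmic scale, (2.6) is a queueing recursion, and we solve it by the construction of Loynes (1962).

### 2.3 Ergodicity Result

Extend the stationary chain $\{\xi_t\}$ to all $t\in\mathbb Z$, keeping the notation $\mathbf P_\nu$. Define
$$F_t(e)=a_t\lambda(y_t,e)e+\phi(S_t),\qquad Z_t=b\sum_{j\ge0}a_{t-j+1}^t.$$
By (2.2), $\mathbb E_\nu[Z_t]\le bH$. Also $Z_t=a_tZ_{t-1}+b$, so for any $c\ge1$,
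$$\|e\|\le cZ_{t-1}\quad\Longrightarrow\quad\|F_t(e)\|\le cZ_t.\tag{2.7}$$
Put
$$U_{t,m}=\min_{0\le j\le m}\ell_{t-j+1}^t\,Z_{t-j}.$$
If $\|e\|,\|e'\|\le cZ_{t-m}$, then
$$\big\|F_t\circ\cdots\circ F_{t-m+1}(e)-F_t\circ\cdots\circ F_{t-m+1}(e')\big\|\le2c\,U_{t,m}.\tag{2.8}$$
Indeed, by (2.7) the two iterates are within $2cZ_{t-j}$ of each other at time $t-j$. The remaining $j$ maps multiply this distance by at most $\ell_{t-j+1}^t$.

The following lemma takes the place of almost sure merging.

**Lemma 2.1.** *Under Conditions 2.1–2.2, if $L$ is subcritical or critical, then $U_{0,m}\downarrow0$ as $m\to\infty$, $\mathbf P_\nu$-a.s.*

*Proof.* The limits $U_t=\lim_mU_{t,m}$ form a finite stationary sequence with $U_t\le\ell_tU_{t-1}$. The events $\{U_1>0\}\subset\{U_0>0\}$ have the same probability, so by ergodicity this probability is 0 or 1. Suppose it is 1. Then $G_t=\log U_t$ is finite, and
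$$G_1-G_0\le\log\ell_1 .$$

Let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$. The variable $[G_1]_K-[G_0]_K$ has mean zero and is bounded above by the integrable variable $\log^+\ell_1$. Letting $K\to\infty$ and using Fatou's lemma, we obtain
$$0\le\mathbb E_\nu[G_1-G_0]\le\chi .$$
This is impossible if $\chi<0$. If $\chi=0$, it forces $G_1-G_0=\log\ell_1$ a.s. We show that $L$ is then degenerate.

Let $\kappa(\xi,\cdot)$ be the conditional law of $G_0$ given $\xi_0=\xi$, and let $\psi_\theta(\xi)$ be its characteristic function at $\theta$. Since $G_0$ is a function of $(\xi_k)_{k\le0}$, the Markov property gives
$$\mathbb E_\nu[\exp(i\theta G_1)\mid\xi_0,\xi_1]=\exp(i\theta\log\ell_1)\,\psi_\theta(\xi_0).$$
The conditional expectation of this variable given $\xi_1$ is $\psi_\theta(\xi_1)$. By stationarity the two variables have the same $L^2$ norm, so they are equal a.s.

Applying this to all rational $\theta$ shows that $\kappa(\xi_1,\cdot)$ is a.s. the translate of $\kappa(\xi_0,\cdot)$ by $\log\ell_1$. Let $u(\xi)$ be the smallest median of $\kappa(\xi,\cdot)$. Then $u(\xi_1)-u(\xi_0)=\log\ell_1$ a.s., contrary to criticality. ∎

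**Theorem 2.1.** *Let Conditions 2.1–2.2 hold.*

*(i) Suppose $L$ is subcritical or critical. For any bounded features and any rule with modulus $L$, the chain $\{X_t\}$ has a unique invariant probability measure $\zeta$, and $\mathbb E_\zeta\|e_0\|\le bH$. Let $f(s,s',y,e)$ be continuous in $e$ and satisfy*
$$|f(s,s',y,e)|\le C\,(1+\rho(s,s'))(1+\|e\|)$$
*for some constant $C$. Then for every initial condition $x$,*
$$\frac1t\sum_{k<t}f(S_k,S_{k+1},y_k,e_k)\to\mathbb E_\zeta\big[f(S_0,S_1,y_0,e_0)\big],\qquad\mathbf P_x\text{-a.s.}\tag{2.9}$$
*In particular, the occupation probability measures of $\{X_t\}$ and of $\{(S_t,S_{t+1},y_t,e_t)\}$ converge weakly to the corresponding stationary laws, $\mathbf P_x$-a.s.*

*(ii) Suppose $L$ is supercritical, or is degenerate with $L$ and $u$ bounded. Then under the rule (2.5), the chain $\{X_t\}$ has at least two invariant probability measures.*

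The function $e_k\delta_k(v)$ has the form allowed in (2.9). On finite spaces $L$ and $u$ are automatically bounded. We therefore have the following consequence.

**Corollary 2.1.** *In the setting of Theorem 2.1(i), for each bounded $v$ and each initial condition,*
$$\frac1t\sum_{k<t}e_k\delta_k(v)\to\mathbb E_\zeta[e_0\delta_0(v)]\quad\text{a.s.}$$
*If $\mathcal S$ and $\mathcal Y$ are finite, the invariant probability measure is unique for all features and all rules with modulus $L$ if and only if $L$ is subcritical or critical. The equivalence remains true if only rules with bounded traces are considered.*

*Proof of Theorem 2.1.* We prove part (i) in four steps.

*Existence.* Let $e_{t,m}=F_t\circ\cdots\circ F_{t-m+1}(0)$. By (2.7) and (2.8),
$$\|e_{t,m}\|\le Z_t,\qquad \|e_{t,m'}-e_{t,m}\|\le2U_{t,m}\quad\text{for }m'\ge m.$$
By Lemma 2.1, $e_t^*=\lim_me_{t,m}$ exists a.s. It satisfies $\|e_t^*\|\le Z_t$ and, by continuity, $e_t^*=F_t(e_{t-1}^*)$. Since $e_t^*$ is a fixed function of $(\xi_t,\xi_{t-1},\ldots)$, the law $\zeta$ of $(\xi_0,e_0^*)$ is invariant, and $\mathbb E_\zeta\|e_0\|\le bH$.

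Now take any trace sequence with $\|e_0\|\le cb$, where $c\ge1$. As $b\le Z_0$, (2.7) and (2.8) give
$$\|e_t-e_t^*\|\le2c\,U_{t,m}\qquad\text{for }t\ge m.\tag{2.10}$$

*Uniqueness.* Let $\zeta'$ be invariant. Its marginal on $\mathcal S\times\mathcal Y$ must be $\nu$. Given the two-sided chain, draw $e_0$ from $\zeta'(de\mid\xi_0)$. Then $(\xi_t,e_t)$ has law $\zeta'$ and $(\xi_t,e_t^*)$ has law $\zeta$ for all $t\ge0$.

Apply (2.10) with $m=t$ and $c=\max\{1,\|e_0\|/b\}$. Since $U_{t,t}$ has the law of $U_{0,t}$, we get $e_t-e_t^*\to0$ in probability. Thus $\zeta$ and $\zeta'$ give the same integral to each bounded Lipschitz function, and $\zeta'=\zeta$.

*Averages under $\mathbf P_\nu$.* Write $f_k(e)=f(S_k,S_{k+1},y_k,e)$, and let $\bar f$ be the right-hand side of (2.9). Fix an integer $c\ge1$, and set
$$\omega_{k,m}=\sup\big\{|f_k(e)-f_k(e_k^*)|:\ \|e-e_k^*\|\le2c\,U_{k,m}\big\}.$$
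By continuity of $f$ in $e$, this variable is measurable, and by Lemma 2.1 it decreases to zero as $m\to\infty$. It is bounded by a constant times $(1+\rho_k)(1+Z_k)$. That bound is integrable because $\mathbb E[\rho_k\mid\mathcal F_k]=1$. Hence $\mathbb E_\nu[\omega_{0,m}]\to0$.

Apply Birkhoff's theorem to the sequences $\{f_k(e_k^*)\}_k$ and $\{\omega_{k,m}\}_k$. By (2.10), for every $m$,
$$\limsup_{t\to\infty}\ \sup_{\|e_0\|\le cb}\Big|\frac1t\sum_{k<t}f_k(e_k)-\bar f\Big|\le\mathbb E_\nu[\omega_{0,m}]\quad\text{a.s.}$$
The left-hand side is therefore zero a.s.

*Arbitrary initial conditions.* Let $A$ be the set of paths $(\xi_t)_{t\ge0}$ along which the averages converge to $\bar f$, uniformly for $e_0$ in bounded sets. It is measurable by continuity in $e_0$, and we have just shown that $\mathbf P_\nu(A)=1$. Each $F_t$ maps bounded sets to bounded sets, so a path belongs to $A$ whenever one of its time shifts does.

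The set $\{\xi:\mathbf P_\xi(A)=1\}$ has $\nu$-measure 1, and by Condition 2.2 it is reached a.s. from every point. As in the proof of Yu et al., the strong Markov property now gives $\mathbf P_\xi(A)=1$ for all $\xi$. This proves (2.9). Weak convergence follows by applying (2.9) to a countable convergence-determining family of bounded continuous functions.

For part (ii), observe that (2.6) has the two stationary solutions
$$z_t\equiv0\qquad\text{and}\qquad z_t^*=\inf_{k\le t}a_k\,\ell_{k+1}^t .$$
Both are functions of the past, so both define invariant probability measures. It remains to show that $z_0^*>0$ a.s.

If $\chi>0$, then $\log\ell_1$ is integrable. So is $\log a_1$, because $\log\ell_1-\log^+L(y_1)\le\log a_1\le a_1$. By Birkhoff's theorem,
$$\frac1j\log\big(a_{-j}\,\ell_{1-j}^0\big)\to\chi>0\quad\text{a.s.}$$
The terms defining $z_0^*$ are thus positive and tend to infinity, so their infimum is positive.

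In the degenerate case, $a_k\ell_{k+1}^0=\exp\big(u(\xi_0)-u(\xi_{k-1})\big)/L(y_k)$. This is bounded below by a positive constant. ∎

**Remark 2.1 (About the scope of the theorem).** The criterion concerns the class of all rules with a given modulus; a particular rule with a supercritical modulus may still be ergodic. On infinite spaces, the theorem leaves open the degenerate case with unbounded $L$ or $u$. No continuity in the state or memory variables is assumed. On finite spaces the chain is also weak Feller, since each $F_t$ is continuous. ∎

### 2.4 Rates of Convergence

In this subsection $\mathcal S$ and $\mathcal Y$ are finite. The letter $K$ denotes positive constants that may depend on the model, the rule and the test function, but not on $t$. We first record a moment bound that holds for any choice of the $\lambda_t$.

**Lemma 2.2.** *Let $\mathcal S$ be finite and Condition 2.1 hold. There are $p\in(1,2]$ and $K$ such that, for any $\{\lambda_t\}$ and any fixed $e_0$,*
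$$\sup_t\big(\mathbb E\|e_t\|^p\big)^{1/p}\le K(1+\|e_0\|).$$

*Proof.* The matrix with entries $P^o_{ss'}(\gamma(s')\rho(s,s'))^p$ is continuous in $p$ and equals $P\Gamma$ at $p=1$. Its spectral radius is therefore below 1 for some $p\in(1,2]$. For this $p$, $\mathbb E[(a_{k+1}^t)^p]$ decays geometrically in $t-k$. Apply Minkowski's inequality to (2.3). ∎

We say that the traces are *bounded by $B$* if $\|F_t(e)\|\le B$ for all $e$ and all possible transitions. In that case we take the initial traces to have norm at most $B$ as well. Let $\Delta_t=\|e_t-\hat e_t\|$ be the distance between two trace sequences driven by the same path $\{\xi_t\}$, started in the recurrent class.

**Theorem 2.2.** *Let Conditions 2.1–2.2 hold with finite spaces, and let the rule have modulus $L$.*

*(i) If $L$ is subcritical, then $\mathbb E[\Delta_t]\le K(1+\|e_0\|+\|\hat e_0\|)\beta^t$ for some $\beta<1$.*

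*(ii) Suppose in addition that the traces are bounded by $B$ and that $f$ is Lipschitz in $e$. Then for every initial condition and $\eta\in(0,1)$, the two sides of (2.9) differ by at most $K\sqrt{\log(2/\eta)/t}$, with probability at least $1-\eta$.*

*(iii) If $L$ is critical and the traces are bounded by $B$, then $\mathbb E[\Delta_t]\le K/\sqrt t$. For every critical $L$, the rule (2.5) with $e_0=2$ and $\hat e_0=1$ satisfies*
$$\mathbb E_\nu[\Delta_t]\ge\frac1{K\sqrt t},\qquad \limsup_{t\to\infty}\Delta_t>0\quad\text{a.s.}$$

*Proof.* (i) Choose $\epsilon>0$ so that $\log\max\{\ell_1,\epsilon\}$ has a negative stationary mean, say $-2\alpha$. By Poisson's equation on the recurrent class,
$$\sum_{k=1}^t\big(\log\max\{\ell_k,\epsilon\}+2\alpha\big)$$
is a martingale with bounded increments plus a bounded term. Azuma's inequality gives $\mathbf P(\ell_1^t>\exp(-\alpha t))\le K\exp(-t/K)$. Outside this event, $\Delta_t\le\exp(-\alpha t)\Delta_0$. On the event, use Hölder's inequality and Lemma 2.2.

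(ii) We use a martingale argument of the kind given by Glynn and Ormoneit (2002). Let $J_m(x)=\mathbb E_x[\sum_{k<m}f_k(e_k)]$, let $C_f$ bound $|f|$ for $\|e\|\le B$, and fix a recurrent state $\xi^\circ$. By part (i),
$$|J_m(\xi^\circ,e)-J_m(\xi^\circ,0)|\le K\qquad\text{for all }m\text{ and }\|e\|\le B.$$
Also $|J_m-J_{m'}|\le C_f|m-m'|$. The strong Markov property at the hitting time $\sigma$ of $\xi^\circ$ then gives
$$|J_m(x)-J_m(\xi^\circ,0)|\le K+2C_f\,\mathbb E_x[\sigma].$$
So the oscillation of $J_m$ on $\{\|e\|\le B\}$ is bounded uniformly in $m$. Since $\int J_m\,d\zeta=m\bar f$, the difference $J_m(x)-m\bar f$ is uniformly bounded too. The martingale
$$\sum_{j<k}f_j(e_j)+J_{t-k}(X_k),\qquad0\le k\le t,$$
has uniformly bounded increments, and Azuma's inequality completes the proof.

(iii) Fix $t$, and let $V_j=\log\ell_{t-j+1}^t$. As in (2.8),
$$\Delta_t\le2B\exp\Big(\min_{0\le j\le t}V_j\Big).$$
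Under $\mathbf P_\nu$, the sequence $\{V_j\}$ is a random walk driven by the time-reversed chain. It satisfies the assumptions of Lemma A.1, because $L$ is critical. Hence
$$\mathbb E_\nu\Big[\exp\Big(\min_{j\le t}V_j\Big)\Big]=\int_0^\infty\exp(-h)\,\mathbf P_\nu\Big(\min_{j\le t}V_j\ge-h\Big)dh\le\frac K{\sqrt t}.$$
Conditioning on a recurrent initial state changes only the constant.

For the rule (2.5), we have $\hat e_t\equiv1$, so $\Delta_t=z_t$ with $z_0=1$. Since $\chi$ is finite, $a_t$ is bounded away from zero on the recurrent class. Iterating (2.6) gives, for some $c>0$,
$$z_t=\min\Big\{\ell_1^t,\ \min_{1\le k\le t}a_k\ell_{k+1}^t\Big\}\ge c\exp\Big(\min_{j\le t}V_j\Big).$$
The lower bound in Lemma A.1 yields the bound on $\mathbb E_\nu[\Delta_t]$.

Finally, the upper bound in Lemma A.1, applied to the walk $-\log\ell_1^t$, shows that $\sup_t\ell_1^t=\infty$ a.s. Thus $\ell_1^t$ attains a new maximum infinitely often. At each such time $\min_{j\le t}V_j=0$, and so $z_t\ge c$. ∎

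## 3 Generalized Bellman Equations

Beyond the threshold, there need not be a single limiting LSTD equation. We now show that the interpretation of LSTD through generalized Bellman equations remains valid.

### 3.1 The Polytope of Generalized Bellman Operators

A randomized stopping time $\tau$ is a stopping time for a filtration with respect to which the target chain remains Markov with kernel $P$. Its generalized Bellman operator, as defined by Yu et al. (2018), is
$$(Tv)(s)=\mathbb E_s^\pi\Big[\sum_{t<\tau}\gamma_1^tr_\pi(S_t)+\gamma_1^\tau v(S_\tau)\Big],$$
where the last term is zero if $\tau=\infty$. Telescoping and conditioning give
$$(Tv-v)(s)=\mathbb E_s^\pi\Big[\sum_{t<\tau}\gamma_1^t\,d_v(S_t)\Big].\tag{3.1}$$

For finite $\mathcal S$, let $\mathbf 1_s$ be the unit row vector at $s$. With inequalities understood entrywise, define
$$\mathcal K=\{M\in\mathbb R^{\mathcal S\times\mathcal S}:\ I\le M\le I+MP\Gamma\},\qquad T_Mv=v+Md_v.$$
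The constraints on different rows of $M$ are separate. The next lemma is a discounted form of the familiar linear description of occupation measures of stopped chains (cf. Pitman, 1977).

**Lemma 3.1.** *Let $\mathcal S$ be finite and Condition 2.1 hold. Then $\mathcal K$ is a compact convex polytope, and $\{T_M:M\in\mathcal K\}$ is exactly the set of generalized Bellman operators with $\tau\ge1$.*

*Proof.* Given $\tau\ge1$, let row $s$ of $M$ be $\mathbb E_s^\pi[\sum_{t<\tau}\gamma_1^t\mathbf 1_{S_t}]$. Then $T=T_M$ by (3.1). The term $t=0$ gives $M\ge I$. Replacing $\{\tau>t\}$ by the larger event $\{\tau>t-1\}$ in the other terms gives $M\le I+MP\Gamma$.

Conversely, let $m$ be row $s$ of some $M\in\mathcal K$. Then $m-\mathbf 1_s=mP\Gamma\Lambda_s$ for a diagonal matrix $\Lambda_s$ with entries $\lambda^{(s)}(s')\in[0,1]$. Therefore
$$m=\mathbf 1_s\sum_{t\ge0}(P\Gamma\Lambda_s)^t .$$
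This is the row obtained by starting at $s$ and stopping at each $t\ge1$ with probability $1-\lambda^{(s)}(S_t)$. It also shows that $M\le(I-P\Gamma)^{-1}$, so $\mathcal K$ is bounded. ∎

### 3.2 Bellman Equations for Arbitrary $\lambda$

Let $\{\mathcal F_t\}$ be any filtration with respect to which $\{S_t\}$ is Markov with kernel $P^o$. Call $\{\lambda_t\}$ *adapted* if each $\lambda_t\in[0,1]$ is $\mathcal F_t$-measurable. Let $\nu_t$ be the empirical distribution of $S_0,\ldots,S_{t-1}$.

**Theorem 3.1.** *Let $\mathcal S$ be finite, let Condition 2.1 hold, and fix $e_0$. For any adapted $\{\lambda_t\}$, there are random matrices $M_t\in\mathcal K$, the same for all $v$, for which the error*
$$\varepsilon_t(v)=\frac1t\sum_{k<t}e_k\delta_k(v)-\sum_s\nu_t(s)\,\phi(s)\,(T_{M_t}v-v)(s)$$
*has the following properties.*

*(i) Almost surely, $\varepsilon_t(v)\to0$ for all $v$.*

*(ii) Suppose $\|\phi\|_2\le B$ and $\|e_k\|_2\le B$ a.s. for all $k$. Put $\bar\rho=\max\rho$ and $C_v=H\max|r|+2\|v\|_\infty$. For each $v$, $t\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
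$$\|\varepsilon_t(v)\|_2\le BC_v\left(3\bar\rho\sqrt{\frac{2\log(2/\eta)}t}+\frac4t\right).$$

Suppose $P^o$ is irreducible, with invariant distribution $\zeta_{\mathcal S}$. Let $\Pi$ be the projection onto $\mathcal L_\phi$ in the $\zeta_{\mathcal S}$-weighted Euclidean norm.

**Corollary 3.1.** *In the setting of Theorem 3.1, with $P^o$ irreducible, the following hold almost surely.*

*(i) Every limit point of a sequence of LSTD solutions $v_t$ satisfies $v=\Pi T_Mv$ for some $M\in\mathcal K$.*

*(ii) Suppose the features are the indicators of a partition of $\mathcal S$, and $\bar\gamma=\max_s\gamma(s)<1$. Then $v_t$ exists and is unique for all large $t$, and*
$$\limsup_{t\to\infty}\|v_t-v_\pi\|_\infty\le\frac{\|\Pi v_\pi-v_\pi\|_\infty}{1-\bar\gamma}.$$

We can also identify the limit in Corollary 2.1 on general spaces. Let $\zeta$ be invariant for $\{X_t\}$, with marginal $\zeta_{\mathcal S}$ on $\mathcal S$. Following Yu et al., start $X_0$ from $\zeta$, run the recursions (2.1) and (2.4) along the target chain, and stop at each $t\ge1$ with probability $1-\lambda_t$. Let $T_\zeta$ be the operator of this stopping time. The next result extends their Theorem 3.2, and needs no continuity of the rule, bound on the traces or uniqueness of $\zeta$.

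**Theorem 3.2.** *Under Condition 2.1, for any measurable rule, any invariant probability measure $\zeta$ and any bounded $v$,*
$$\mathbb E_\zeta[e_0\delta_0(v)]=\int\phi(s)\,(T_\zeta v-v)(s)\,\zeta_{\mathcal S}(ds).$$

**Remark 3.1 (On sharpness).** The matrices $M_t$ need not converge. Take one state, $\phi=1$ and $\gamma\in(0,1)$, and let $\lambda_t$ alternate between 0 and 1 on the blocks $[j!,(j+1)!)$. Then $\frac1t\sum_{k<t}e_k$ has both $1$ and $1/(1-\gamma)$ as limit points.

Theorem 3.1(i) also holds for the composite schemes of Yu et al., which keep one trace for each block of a partition of $\mathcal S$. One applies it to each trace and assembles the corresponding rows. With singleton blocks and the rules $\lambda^{(s)}$ from Lemma 3.1, the construction below gives $M_t=M$ once every state has been visited. Thus, for irreducible $P^o$, every point of $\mathcal K$ is attained by a composite scheme. ∎

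**Remark 3.2 (On related results).** History-dependent eligibility coefficients appear in the tabular analysis of Bertsekas and Tsitsiklis (1996, Section 5.3). Daley et al. (2023) proved that the expected off-policy operators for such coefficients are contractions. Theorem 3.1 concerns the equations formed with function approximation along one trajectory, where $\lambda_t$ may depend on the whole run. Its proof combines the forward view of TD (Sutton, 1988) with a martingale decomposition in the manner of Gordin (1969). ∎

### 3.3 Proofs of Theorems 3.1–3.2 and Corollary 3.1

Both theorems follow from one identity, valid on general state spaces. For adapted $\{\lambda_t\}$ and bounded $v$, define
$$q_k=\mathbb E\Big[\sum_{j\ge k}\lambda_{k+1}^ja_{k+1}^j\,d_v(S_j)\ \Big|\ \mathcal F_k\Big],\qquad D_{k+1}=\delta_k(v)+\lambda_{k+1}a_{k+1}q_{k+1}-q_k.$$
By (2.2), the series is absolutely integrable and $|q_k|\le H\|d_v\|_\infty$. Put $\bar e_k=e_k-\phi(S_k)$.

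**Lemma 3.2.** *We have $\mathbb E[D_{k+1}\mid\mathcal F_k]=0$ and*
$$e_k\delta_k(v)=\phi(S_k)q_k+e_kD_{k+1}+\bar e_kq_k-\bar e_{k+1}q_{k+1}.\tag{3.2}$$

*Proof.* Separating the term $j=k$ gives
$$q_k=d_v(S_k)+\mathbb E[\lambda_{k+1}a_{k+1}q_{k+1}\mid\mathcal F_k].$$
Together with (2.2), this proves the first claim. For (3.2), multiply the definition of $D_{k+1}$ by $e_k$ and use $\lambda_{k+1}a_{k+1}e_k=\bar e_{k+1}$. ∎

*Proof of Theorem 3.1.* We have $q_k=m_kd_v$, where
$$m_k=\mathbb E\Big[\sum_{j\ge k}\lambda_{k+1}^ja_{k+1}^j\mathbf 1_{S_j}\ \Big|\ \mathcal F_k\Big].$$
For $j>k$, use $\lambda_j\le1$ and condition on $\mathcal F_{j-1}$ to obtain
$$\mathbb E\big[\lambda_{k+1}^ja_{k+1}^j\mathbf 1_{S_j}\mid\mathcal F_k\big]\le\mathbb E\big[\lambda_{k+1}^{j-1}a_{k+1}^{j-1}\mathbf 1_{S_{j-1}}\mid\mathcal F_k\big]P\Gamma.$$
Summing over $j$ gives
$$\mathbf 1_{S_k}\le m_k\le\mathbf 1_{S_k}+m_kP\Gamma.$$
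So $m_k$ satisfies the constraints on row $S_k$ of $\mathcal K$.

Let row $s$ of $M_t$ be the average of the $m_k$ over those $k<t$ with $S_k=s$, or $\mathbf 1_s$ if there are none. By convexity, $M_t\in\mathcal K$. By construction,
$$\frac1t\sum_{k<t}\phi(S_k)q_k=\sum_s\nu_t(s)\,\phi(s)\,(T_{M_t}v-v)(s).$$
Summing (3.2) therefore yields
$$\varepsilon_t(v)=\frac1t\sum_{k<t}e_kD_{k+1}+\frac{\bar e_0q_0-\bar e_tq_t}t.\tag{3.3}$$
By Lemma 3.1, each value of $q_k$ equals $(Tv-v)(S_k)$ for some generalized Bellman operator $T$. Hence $|q_k|\le C_v$. Since $|\delta_k(v)|\le\bar\rho C_v$ and $\bar\rho\ge1$, we also have $|D_{k+1}|\le3\bar\rho C_v$.

For (i), Lemma 2.2 shows that the martingale differences $e_kD_{k+1}$ are bounded in $L^p$ for some $p\in(1,2]$. We use Chow's strong law: if martingale differences $Y_k$ satisfy $\sum_kk^{-p}\mathbb E|Y_k|^p<\infty$ for some $p\in[1,2]$, then their averages tend to zero a.s. (Hall and Heyde, 1980, Theorem 2.18). Applied to each coordinate, it shows that the first term of (3.3) tends to zero. So does the second, since $\sum_tt^{-p}\mathbb E\|\bar e_t\|^p<\infty$. As $\varepsilon_t$ is affine in $v$, one null set serves for all $v$.

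For (ii), we use Theorem 3.5 of Pinelis (1994): a Hilbert space martingale with $N_0=0$ and increments of norm at most $c$ satisfies
$$\mathbf P(\|N_t\|\ge h)\le2\exp\big(-h^2/(2tc^2)\big).$$
Apply this to the first term of (3.3) with $c=3\bar\rho BC_v$. The second term has norm at most $4BC_v/t$. ∎

*Proof of Corollary 3.1.* We have $\nu_t\to\zeta_{\mathcal S}$ a.s., and $\mathcal K$ is compact. By Theorem 3.1(i), the coefficients of the LSTD equations are bounded, and each of their limit points gives an equation
$$\sum_s\zeta_{\mathcal S}(s)\,\phi(s)\,(T_Mv-v)(s)=0,\qquad M\in\mathcal K.$$
For $v\in\mathcal L_\phi$ this says $v=\Pi T_Mv$, which proves (i).

In (ii), $\Pi$ averages over blocks, so it is nonexpansive in the maximum norm. The linear part $I+MP\Gamma-M$ of $T_M$ is nonnegative. With $\mathbf 1$ the column vector of ones, $M\ge I$ implies that its row sums satisfy
$$\mathbf 1-M(\mathbf 1-P\Gamma\mathbf 1)\le\bar\gamma\,\mathbf 1 .$$
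Thus every $\Pi T_M$ is a $\bar\gamma$-contraction, and the limiting equations lie in a compact family of nonsingular systems. It follows that $v_t$ is unique and bounded for large $t$. Since $T_Mv_\pi=v_\pi$, any limit point $v=\Pi T_Mv$ satisfies
$$\|v-v_\pi\|_\infty\le\bar\gamma\|v-v_\pi\|_\infty+\|\Pi v_\pi-v_\pi\|_\infty .\qquad∎$$

*Proof of Theorem 3.2.* By stationarity, (2.2) and (2.3), for any $K>0$,
$$\mathbb E_\zeta[\min\{\|e_0\|,K\}]\le\mathbb E_\zeta[\min\{a_1^t\|e_0\|,K\}]+bH.$$
Since $\mathbb E_\zeta[a_1^t]\to0$, letting $t\to\infty$ and then $K\to\infty$ gives $\mathbb E_\zeta\|e_0\|\le bH$.

Take $\mathcal F_k=\sigma(X_0,\ldots,X_k)$. By the Markov property and a change of measure, $q_k=q(X_k)$ for the bounded function
$$q(x)=\mathbb E_x^\pi\Big[\sum_{t\ge0}\lambda_1^t\gamma_1^t\,d_v(S_t)\Big].$$
All terms in (3.2) are integrable. On taking expectations, the martingale term vanishes and the last two terms cancel by stationarity. Thus
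$$\mathbb E_\zeta[e_0\delta_0(v)]=\mathbb E_\zeta[\phi(S_0)q(X_0)].$$
For the stopping time defining $T_\zeta$, the conditional probability of $\{\tau>t\}$ given the state-trace path is $\lambda_1^t$. Hence (3.1) gives $\mathbb E_\zeta[q(X_0)\mid S_0]=(T_\zeta v-v)(S_0)$. ∎

## 4 Worked Examples

### 4.1 The Threshold in a Toy Problem

Consider the 21-state problem of Yu et al. (2018, Section 4.1), where $\gamma=0.9$. During an excursion from the central state, the behavior chain makes on average $5,8,6,4,2$ visits to the five states of the group it enters. The policies differ only at the last four states of each group, which therefore have total stationary probability $20/26$.

At each of these states, the divergence between $(0.5,0.5)$ and $(0.2,0.8)$ is $\log1.25$. Hence
$$L^*=1.25^{10/13}/0.9\approx1.32 .$$
At $L=L^*$, a cycle of length two between such states has product $0.64\cdot1.25^{20/13}\ne1$, so $L^*$ is critical. A constant modulus $L$ thus guarantees ergodicity in this problem exactly when $L\le L^*$.

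### 4.2 Dependence of the LSTD Solution on the Initial Trace

Let $\mathcal S=\{1,2\}$, with a single memory state. Let both rows of $P^o$ be $(\frac12,\frac12)$ and both rows of $P$ be $(\frac34,\frac14)$. Take a constant $\gamma\in(0,1)$, with reward 1 at state 1 and reward 0 at state 2. Then $L^*=2/(\gamma\sqrt3)$. Use the rule (2.5) with any $L>L^*$.

If $e_0=1$, then $e_t\equiv1$, and the LSTD estimate tends to $1/(2(1-\gamma))$.

If $e_0>1$, put $A_t=\min_{1\le k\le t}a_k\ell_{k+1}^t\le3/2$. Then
$$z_t=\min\{z_0\ell_1^t,A_t\},\qquad z_t^*=\min\{z_0^*\ell_1^t,A_t\}.$$
Since $\ell_1^t\to\infty$ a.s., these sequences eventually coincide. Let $\alpha=\gamma\,\mathbb E_\nu[\min\{Lz_0^*,1\}]>0$. The states are independent, so $e_0^*=1+z_0^*$ has mean $1+\alpha$, and $\mathbb E_\nu[e_0^*;\,S_0=1]=\frac12+\frac34\alpha$. By Birkhoff's theorem, the LSTD estimate tends to
$$\frac{\frac12+\frac34\alpha}{(1-\gamma)(1+\alpha)}>\frac1{2(1-\gamma)}.$$
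So the initial trace can change the computed value for moduli arbitrarily close to the threshold.

### 4.3 Scaling in the Maximum Norm

By Example 2.2 and Theorem 2.1, scaling in any norm is ergodic whenever $L^*>2$. Some restriction is needed, even on-policy.

Let both policies move from $s$ to $s+1$ on $\mathbb Z/3\mathbb Z$, and let $\gamma=0.9$. Let $R(x_1,x_2,x_3)=(x_2,x_3,x_1)$, and set
$$\phi(0)=(29.5,\,-3.3,\,-27.4),\qquad\phi(s)=R^{-s}\phi(0),\qquad\lambda(e)=\min\{1,\,17/\|e\|_\infty\}.$$
This is the scaling rule of Yu et al. with the maximum norm in place of the Euclidean norm. The rotated trace $\tilde e_t=R^{S_t}e_t$ satisfies
$$\tilde e_t=0.9\,\lambda(\tilde e_{t-1})\,R\tilde e_{t-1}+\phi(0).$$
Substitution shows that this map has the two fixed points
$$(16,\,-15,\,-13),\qquad(18.7,\,-13.2,\,-12.1),$$
at which $\lambda=1$ and $\lambda=10/11$, respectively. They give two invariant probability measures. The associated operators $T_\zeta$ are those of TD(1) and TD(10/11).

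## 5 Conclusion

The modulus-one assumption for trace-dependent $\lambda$ can be replaced by a sharp condition on the exponent $\chi$, and the spaces need not be finite. Beyond the threshold, the limit of LSTD can depend on the initial trace. For finite state spaces, every limiting LSTD equation is still a projected generalized Bellman equation, whichever adapted $\lambda$ is used. Two problems remain open: the degenerate case on infinite spaces with unbounded $L$ or $u$, and the behavior of gradient-based algorithms under arbitrary adapted $\lambda$.

## Appendix A: An Estimate for Centered Markov Random Walks

Estimates of the following kind are known; see Grama, Lauvergnat and Le Page (2018) for exact asymptotics under a spectral gap assumption. We include a short proof that also covers periodic chains.

**Lemma A.1.** *Let $\{Y_j\}$ be a stationary irreducible finite Markov chain. Suppose $w(Y_0,Y_1)$ has mean zero and is not a.s. of the form $u(Y_1)-u(Y_0)$. Put $V_j=\sum_{i=1}^jw(Y_{i-1},Y_i)$. There are constants $K$ and $h_0$ such that for all $t\ge1$ and $h\ge0$,*
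$$\mathbf P\Big(\min_{j\le t}V_j\ge-h\Big)\le\frac{K(1+h)}{\sqrt t},\qquad \mathbf P\Big(\min_{j\le t}V_j\ge-h_0\Big)\ge\frac1{K\sqrt t}.$$

*Proof.* Poisson's equation provides a function $u$ for which $N_j=V_j+u(Y_j)-u(Y_0)$ is a martingale. Let $c$ bound both its increments and $|N_j-V_j|$. It suffices to prove the estimates for $N$.

The assumption on $w$ gives $\sigma^2=\mathbb E[N_1^2]>0$. Poisson's equation for the conditional variance provides a function $\tilde u$ for which
$$N_j^2-\sigma^2j+\tilde u(Y_j)-\tilde u(Y_0)$$
is a martingale.

Let $\tau$ be the first exit time of $N$ from $[-h,\sqrt t\,]$. The variable $N_{j\wedge\tau}$ has mean zero and lies in $[-h-c,\sqrt t+c]$. Its second moment is therefore at most $(h+c)(\sqrt t+c)$. Optional stopping of the two martingales gives
$$\sigma^2\,\mathbb E[\tau]\le(h+c)(\sqrt t+c)+2\max|\tilde u|,\qquad \mathbf P(N_\tau>\sqrt t\,)\le\frac{h+c}{\sqrt t}.$$
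Consequently,
$$\mathbf P\Big(\min_{j\le t}N_j\ge-h\Big)\le\mathbf P(N_\tau>\sqrt t\,)+\frac{\mathbb E[\tau]}t\le\frac{K(1+h)}{\sqrt t}.$$

For the lower bound, let $\tau'$ be the first time that $N_j<-1$, and put $Q=1+N_{t\wedge\tau'}$. Then $\mathbb E[Q]=1$, and $Q<0$ on $\{\tau'\le t\}$. By the upper bound just proved,
$$\mathbb E[Q^2]\le1+c^2\sum_{j<t}\mathbf P(\tau'>j)\le K\sqrt t.$$
The Cauchy–Schwarz inequality now gives
$$1\le\big(\mathbb E[Q;\,\tau'>t]\big)^2\le K\sqrt t\;\mathbf P(\tau'>t).$$
Taking $h_0=1+c$ completes the proof. ∎
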